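# Global Locking of Kuramoto-Sakaguchi Oscillators on Complete Bipartite Networks: Parity Decides

Claude

*Autonomous unpublished manuscript*

**Abstract**—When $n$ Kuramoto-Sakaguchi oscillators communicate only through $m<n$ common neighbors (*mediators*), each extra mediator is known to widen the range of phase shifts for which phase-locked remote synchronization is locally stable. We ask whether extra mediators also help the network reach this state from arbitrary initial phases. Call the network *globally locking* if every solution synchronizes in frequency and almost every solution converges to that state. For identical oscillators with equal couplings, we prove that global locking holds for all small phase shifts if and only if $n$ or $m$ is odd. It then persists up to a threshold of order $q^{-1/2}$, where $q$ is the smallest odd number among $n$ and $m$. We characterize the threshold exactly unless both sizes are odd and at least three. With one mediator it equals the local threshold, which exceeds $\pi/4$. With two mediators and $n$ even, an open set of initial phases never synchronizes, however small the positive phase shift.

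## I. INTRODUCTION

Oscillators that share no link can still synchronize if they occupy symmetric positions in a network [2]. In the brain, such *remote synchronization* has been related to the number of neighbors that two regions have in common [3].

Qin, Cao, Anderson, Bassett and Pasqualetti [1] explained this relation for Kuramoto-Sakaguchi oscillators on a complete bipartite graph. With $n$ oscillators and $m<n$ mediators, phase-locked remote synchronization is exponentially stable for phase shifts below $\arctan\sqrt{(n+m)/(n-m)}$, a threshold that increases with $m$. Local stability, however, only concerns small disturbances. We ask how large a phase shift the network tolerates if it must recover from an arbitrary disturbance, and whether mediators still help.

**Related work**: Local stability in star networks is studied in [4], [5], and semicontraction on sets of cohesive phases in [6]. Reduced equations for large populations describe stars [7] and, more recently, bipartite networks with a frequency mismatch [8]. These results do not cover all initial states of a finite network of general size. Without a phase shift the model is a gradient system, and synchrony is the only stable equilibrium on a complete bipartite graph (see [9] and the references there). The phase shift destroys this structure.

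The closest work on obstructions is [10], which treats two populations of two oscillators. It contains the case $n=m=2$ of the time reversal used below, and of the imaginary eigenvalues behind our periodic solutions. That reversibility can create families of periodic orbits in phase models is well known [11]. We also borrow the Möbius reduction of [12], [13]. Our functions $H_\theta$ and $H_\phi$ are versions of the Watanabe-Strogatz potential [12], which is monotone for a single population but not here.

**Contributions**: We consider identical oscillators with equal couplings. First, we show that global locking survives small phase shifts exactly when one side has odd size, and we find the threshold within a constant factor for all sizes. Second, we characterize the threshold exactly for stars and whenever one side is even. Third, when the smaller side has two oscillators, we show that the same threshold separates almost global synchronization from failure on an open set.

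**Paper organization**: Section II states the problem, and Section III contains the results and proofs. Examples follow in Section IV and open questions in Section V.

**Notation**: $\mathbb S^N$ is the $N$-torus, $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm. "Almost every" and "null" refer to Lebesgue measure.

## II. PROBLEM FORMULATION

Let $\theta_1,\dots,\theta_n$ be the phases of the mediated oscillators and $\phi_1,\dots,\phi_m$ those of the mediators. We allow all $n\ge2$ and $m\ge1$, and keep the standing assumption of [1].

**Assumption 1.** All natural frequencies are equal, and all edges have unit weight.

In the frame rotating at the natural frequency, the dynamics are

$$\dot\theta_j=\sum_{p=1}^m\sin(\phi_p-\theta_j-\alpha),\qquad \dot\phi_p=\sum_{j=1}^n\sin(\theta_j-\phi_p-\alpha),\tag{1}$$

with phase shift $\alpha\in(0,\pi/2)$. The remote synchronization manifold singled out in [1] is

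$$\mathcal M^*=\{\theta_j=\theta_1,\ \phi_p=\theta_1+c\ \ \forall j,p\},\qquad c=-\arctan\Big(\frac{n-m}{n+m}\tan\alpha\Big).$$

Exchanging the two sides preserves the form of (1) and the set $\mathcal M^*$. The *local threshold* of [1] is

$$\alpha_\ell=\arctan\sqrt{\frac{n+m}{|n-m|}}>\frac\pi4,$$

read as $\pi/2$ if $n=m$. We write $\eta=\pi/2-\alpha$, so that $\alpha<\alpha_\ell$ is equivalent to $|c|<\eta$.

**Definition 1 (Global locking).** The network is *globally locking* at $\alpha$ if

(a) along every solution, all frequencies converge to a common constant, and

(b) almost every solution converges to $\mathcal M^*$.

The *global threshold* $\alpha_g$ is the largest $\alpha_0\in[0,\pi/2]$ such that the network is globally locking at every $\alpha\in(0,\alpha_0)$.

We call a periodic solution *unlocked* if some frequency is nonconstant along it. Such a solution violates (a).

## III. MAIN RESULTS

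**Theorem 1 (Parity and the global threshold).** Under Assumption 1:

(i) If $n$ and $m$ are even, then $\alpha_g=0$, and unlocked periodic solutions exist for every $\alpha$.

(ii) Otherwise, let $q$ be the smallest odd number among $n,m$. Then
$$\frac1{\sqrt{2q}}\le\alpha_g\le\frac3{\sqrt q}.$$

(iii) If $m=1$, then $\alpha_g=\alpha_\ell$.

To state the exact threshold, put $C(w)=\sum_p\cos w_p$ and $S(w)=\sum_p\sin w_p$ for $w\in\mathbb S^m$, and define

$$G(w)=\frac{S(w)^2}{n}+\sum_{p=1}^m\sin w_p\sin(w_p+2\alpha),\qquad \mu(\alpha)=\min_{C(w)=0}G(w).\tag{2}$$

**Theorem 2 (Exact threshold for sizes of opposite parity).** Under Assumption 1, let $n$ be even and $m\ge3$ odd. Then $\alpha_g$ is the unique zero of $\mu$ in $(0,\pi/2)$, and unlocked periodic solutions exist for every $\alpha>\alpha_g$. Moreover,
$$\frac1{2m}\le\sin^2\alpha_g\le\frac1{m-1},$$
and the lower bound improves to $1/m$ if $n<m$. The same statements hold with $n$ and $m$ exchanged.

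**Theorem 3 (Failure on an open set).** Under Assumption 1, let $\min(n,m)=2$ and $\alpha>\alpha_g$. Then a nonempty open set of initial states gives unlocked periodic solutions along which the mediated phases stay pairwise apart.

For even $n$ and $m<n$, the two thresholds thus behave very differently. While $\alpha_\ell$ grows with $m$, the global threshold vanishes for even $m$, has order $m^{-1/2}$ for odd $m$, and is largest for a single mediator.

It is conjectured in [1] that remote synchronization is stable for every $\alpha$ when the mediators are in the majority. Theorem 3 with $n=2$ rules out an almost global version of that conjecture. It does not address the local one.

### A. Intermediate Results

Let $X=\sum_je^{\mathrm i\theta_j}$, $Y=\sum_pe^{\mathrm i\phi_p}$ and $W=Y\bar X=|W|e^{\mathrm i\psi}$. Then (1) reads

$$\dot\theta_j=\operatorname{Im}\big(Ye^{-\mathrm i(\alpha+\theta_j)}\big),\qquad \dot\phi_p=\operatorname{Im}\big(Xe^{-\mathrm i(\alpha+\phi_p)}\big).\tag{3}$$

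Define

$$F_\theta=|W|\cos(\psi-\alpha),\quad F_\phi=|W|\cos(\psi+\alpha),\quad H_\theta=\int_0^tF_\theta,\quad H_\phi=\int_0^tF_\phi .$$

The divergence of (1) is $-F_\theta-F_\phi$, and

$$\sum_j\dot\theta_j=|W|\sin(\psi-\alpha),\qquad\sum_p\dot\phi_p=-|W|\sin(\psi+\alpha).\tag{4}$$

The map $\rho$ that adds $\pi$ to every $\phi_p$ reverses time and changes the sign of $W$.

Call a side *merged* if its phases coincide, and *split* if they take exactly two values, with unequal multiplicities. Limit sets and equilibria are taken modulo a common rotation of all phases.

**Lemma 1 (Clustering).** Let $\Omega$ be the $\omega$-limit set of a solution.

(i) If $|H_\theta|\to\infty$, the $\theta$-side is merged or split at each point of $\Omega$.

(ii) If $F_\theta$ has no zero on $\Omega$, the $\theta$-side is merged on all of $\Omega$ or split on all of $\Omega$.

The same holds for the $\phi$-side.

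*Proof:* Put $b_j=\operatorname{Re}(Ye^{-\mathrm i(\alpha+\theta_j)})$, $h_j=\int_0^tb_j$ and $D_{jk}=|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_k}|^2$. Then $\sum_jh_j=H_\theta$, and (3) gives

$$\dot D_{jk}=-(b_j+b_k)D_{jk}.\tag{5}$$

(i) Let the state converge along $t_l\to\infty$. If $\theta_j$ and $\theta_k$ have different limits, then $h_j+h_k$ is bounded along $t_l$ by (5). If there are at least three limits, every $j$ lies in a triple with distinct limits, so every $h_j(t_l)$ is bounded. If there are two limits of equal multiplicity, pair the members of one cluster with those of the other. In both cases $H_\theta(t_l)$ is bounded, a contradiction.

(ii) Since $\Omega$ is connected, $F_\theta$ eventually has one sign and stays away from zero. Hence (i) applies. Let $D=\sum_{j<k}D_{jk}$. From $|b_j-F_\theta/n|\le m\sqrt D$ we obtain
$$|\dot D+2F_\theta D/n|\le2mD^{3/2}.$$
At large times, a sufficiently small positive $D$ therefore decays exponentially if $F_\theta>0$ and increases if $F_\theta<0$. So either $D\to0$ or $\liminf D>0$. ∎

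**Lemma 2 (Dynamics of a clustered side).** Let $W\ne0$. If the $\theta$-side is split, the gap between its clusters has a smooth coordinate $U\in(-\eta,\pi-\eta)$ such that

$$\dot U=A_\theta\sin(U-\psi),\qquad \frac{d}{dt}\arg X=\frac{|W|}n\sin(\psi-\alpha)+B_\theta\sin(\psi-U).\tag{6}$$

If the $\phi$-side is split, its gap has a smooth coordinate $V\in(\eta-\pi,\eta)$ such that

$$\dot V=A_\phi\sin(V-\psi),\qquad \frac{d}{dt}\arg Y=-\frac{|W|}m\sin(\psi+\alpha)-B_\phi\sin(\psi-V).\tag{7}$$

The coefficients $A_\theta,A_\phi,B_\theta,B_\phi$ are smooth and positive. For a merged side, the second equation holds without its last term.

*Proof:* The merged case follows from (4). Otherwise, place the larger cluster at $\vartheta+a$ and the smaller at $\vartheta-a$, with $0<a<\pi$, and let $d>0$ be the difference of their sizes. Then

$$X=e^{\mathrm i\vartheta}(n\cos a+\mathrm id\sin a),\qquad \arg X=\vartheta+\frac\pi2-u,\qquad u=\arctan\Big(\frac nd\cot a\Big).$$

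Here $du/da=-nd/|X|^2$. With $U=u+\alpha$, equation (3) gives

$$\dot a=-|Y|\sin a\,\cos(\arg Y-\alpha-\vartheta)=|Y|\sin a\,\sin(\psi-U).$$

This proves the first equation in (6). The mean phase is $\vartheta+ad/n$, so

$$\frac d{dt}\arg X=\frac1n\sum_j\dot\theta_j+\Big(\frac{nd}{|X|^2}-\frac dn\Big)\dot a .$$

The bracket is positive because $|X|<n$, which proves the second equation. For (7), exchange the sides, which replaces $\psi$ by $-\psi$, and change the sign of the gap coordinate. ∎

The next proposition is the main step. Although $H_\theta$ is not monotone, the condition $\mu>0$ makes an exponential of it convex in time.

**Proposition 1 (A criterion for global locking).** If $\mu(\alpha)>0$, the network is globally locking at $\alpha$.

*Proof:* By Lemma 3 in the Appendix, either $m=1$ and $\alpha<\alpha_\ell$, or $\alpha<\pi/4$. In both cases

$$|c|<\eta,\qquad \frac{\cos2\alpha}{n}+\frac1m>0.\tag{8}$$

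*Step 1: convexity.* Let $w_p=\phi_p-\arg X-\alpha$, with $\arg X$ arbitrary if $X=0$. Then
$$F_\theta=|X|C(w),\qquad \sum_j\dot\theta_j=|X|S(w),\qquad \dot\phi_p=-|X|\sin(w_p+2\alpha).$$
Differentiating $F_\theta=\sum_{j,p}\cos(\phi_p-\theta_j-\alpha)$ gives

$$\dot F_\theta=\|\dot\theta\|^2+|X|^2\sum_p\sin w_p\sin(w_p+2\alpha).$$

Since $\|\dot\theta\|^2\ge|X|^2S^2/n$, for $0<\varepsilon<1$ we have
$$\dot F_\theta\ge\varepsilon\|\dot\theta\|^2+|X|^2\big(G(w)-\varepsilon m^2/n\big).$$
By compactness, $G+KC^2$ is positive on $\mathbb S^m$ for some $K>0$. Taking $\varepsilon$ small, we find $\delta>0$ such that

$$\dot F_\theta+KF_\theta^2\ge\delta E,\qquad E:=|X|^2+\|\dot\theta\|^2 .\tag{9}$$

Hence $e^{KH_\theta}$ is convex in $t$. Consequently $F_\theta$ is eventually nonnegative or eventually nonpositive, and $H_\theta$ has a limit in $[-\infty,\infty]$.

*Step 2: the limit is finite.* By convexity, $L=-F_\theta e^{KH_\theta}$ is nonnegative. By (9), $\dot L\le-\kappa E$ for some $\kappa>0$. Thus $\int_t^\infty E\le L(t)/\kappa$. As $\dot E$ is bounded, $E\to0$, and all frequencies tend to zero.

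We show that these solutions start in a null set. We may assume that the $\theta_j(0)$ are distinct. By (5), $\prod_{j<k}D_{jk}$ is a positive multiple of $e^{-(n-1)H_\theta}$, so all $D_{jk}$ stay away from zero. This implies $|F_\theta|=O(E)$:

- If $n\ge3$, three distinct points of the circle cannot lie on one diameter. So (3) and compactness give $|Y|=O(\|\dot\theta\|)$, and $|F_\theta|\le|X||Y|$.
- If $n=2$, then (5) gives $|F_\theta|=|X|\,|\dot\theta_1-\dot\theta_2|/\sqrt{D_{12}}$.

It follows that $L$, and with it $\int_t^\infty E$, decays exponentially. The Cauchy-Schwarz inequality on unit intervals yields $\int_0^\infty|X|<\infty$. Therefore $H_\phi$ is bounded too, and the Jacobian determinant $e^{-H_\theta-H_\phi}$ of the flow stays away from zero.

Let $\mathcal B_l$ be the set of initial states for which $X\to0$ and this determinant is at least $1/l$ for all $t\ge0$. The part of $\mathcal B_l$ that is mapped into $\{|X|<\varepsilon\}$ at time $t$ has volume at most $l\operatorname{vol}\{|X|<\varepsilon\}$. By Fatou's lemma, the same bound holds for all of $\mathcal B_l$. Letting $\varepsilon\to0$ shows that each $\mathcal B_l$ is null.

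*Step 3: the limit is infinite.* By Lemma 1(i), $X\ne0$ on the limit set $\Omega$. Since $F_\theta$ does not change sign on the invariant set $\Omega$, a zero of $F_\theta$ there would have $\dot F_\theta=0$, contrary to (9). So $F_\theta\neq0$ on $\Omega$, and Lemma 1(ii) applies to the $\theta$-side.

Let $\Omega'$ be whichever of $\Omega$ and $\rho\Omega$ has $F_\theta>0$. It is compact and invariant, and on it we may take $\psi\in(-\eta,\pi-\eta)$. Below, terms containing $U$ or $V$ are omitted when the corresponding side is merged.

Put $\xi_p=\phi_p-\arg Y$. Since $\frac d{dt}\arg Y=|Y|^{-1}\sum_p\dot\phi_p\cos\xi_p$, equation (6) gives

$$-\dot\psi=|W|\,g(\psi)+B_\theta\sin(\psi-U),\tag{10}$$

where

$$g(s)=\frac{\sin(s-\alpha)}n+\frac1{|Y|^2}\sum_p\cos\xi_p\sin(\xi_p+s+\alpha).$$

We have $\sum_p\cos\xi_p=|Y|$ and $\sum_p\sin\xi_p=0$. The first identity gives $\sum_p\cos^2\xi_p\ge|Y|^2/m$, so $g(\eta)>0$ by (8). The vector $w_p=\xi_p+\pi/2$ has $C(w)=0$ and $S(w)=|Y|$, so $g(\pi-\eta)=G(w)/|Y|^2>0$. Now $g$ is a linear combination of $\sin s$ and $\cos s$, and $[\eta,\pi-\eta]$ has length less than $\pi$. Hence $g>0$ on this whole interval.

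At a maximum point of $U$ on $\Omega'$ we have $\dot U=0$, so $\psi=U$ and
$$0\ge\ddot U=-A_\theta\dot\psi=A_\theta|W|g(U).$$
Thus $U<\eta$ on $\Omega'$. By (10), $\dot\psi<0$ wherever $\psi\ge\eta$, so the maximum of $\psi$ is also less than $\eta$. Therefore $F_\phi>0$ on $\Omega'$, and Lemma 1(ii) applies to the $\phi$-side as well.

*Step 4: a maximum principle.* By (6), (7) and the definition of $c$, on $\Omega'$ we have

$$-\dot\psi=B_0\sin(\psi-c)+B_\theta\sin(\psi-U)+B_\phi\sin(\psi-V)\tag{11}$$

with $B_0>0$. The angles $\psi,c,U,V$ all lie in $(\eta-\pi,\eta)$, so the sine of any difference has the sign of that difference.

Suppose that the largest value taken by $U$ or $V$ on $\Omega'$ exceeds $c$, and say it is taken by $U$. At that point $\psi=U\ge V$. Then (11) gives $\ddot U=-A_\theta\dot\psi>0$, which is impossible at a maximum. The same argument applies to $V$ and to the smallest value. Hence $U=V=c$ on $\Omega'$. Evaluating (11) at the extrema of $\psi$ now gives $\psi=c$.

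A point of $\Omega'$ is thus determined by the partition of each side into clusters. So $\Omega$ lies in a finite set that does not depend on the solution. Being connected and invariant, $\Omega$ is a single equilibrium. Together with Step 2, this proves (a).

*Step 5: instability of the other limits.* If $F_\theta<0$ at the limit, then $F_\phi<0$ too, and the Jacobian has positive trace. If $F_\theta>0$ and both sides are merged, the limit is $\mathcal M^*$.

In the remaining case, linearize (11) and the equations for $U,V$ on the invariant manifold of states with the same clusters. Every solution $\lambda$ of

$$\lambda+B_0=\frac{\lambda B_\theta}{A_\theta-\lambda}+\frac{\lambda B_\phi}{A_\phi-\lambda}$$

is an eigenvalue, and at least one term on the right is present. The right-hand side vanishes at $\lambda=0$ and tends to $+\infty$ at its first pole. Hence there is a positive eigenvalue.

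By the center-stable manifold theorem [14], an equilibrium having an eigenvalue with positive real part attracts only a null set. There are finitely many such limits, so (b) follows. ∎

When $n$ is even, this criterion is sharp.

**Proposition 2 (Periodic solutions from an even side).** If $n$ is even and $\mu(\alpha)<0$, unlocked periodic solutions exist. If $n=2$, their initial states contain a nonempty open set.

*Proof:* Place half of the $\theta_j$ at $\vartheta+a$ and half at $\vartheta-a$. With $y=(\vartheta,\phi)$ and $w_p=\phi_p-\vartheta-\alpha$, system (1) becomes

$$\dot y=v(y)\cos a,\qquad\dot a=-C(w)\sin a,$$

where
$$v=\big(S(w),-n\sin(w_1+2\alpha),\dots,-n\sin(w_m+2\alpha)\big).$$
The derivative of $C$ along $v$ is $nG$. Hence $\Gamma=\{y:C=0,\ G<0\}$ is a nonempty hypersurface transverse to $v$.

Let $y(\tau)$ be the integral curve of $v$ through $y^0\in\Gamma$, and write $C(\tau)$ for the value of $C$ on it. Choose $\tau_0,\varepsilon>0$ with $C'(\tau)\le-\varepsilon$ for $|\tau|\le\tau_0$. Solutions of the planar system

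$$\dot\tau=\cos a,\qquad\dot a=-C(\tau)\sin a\tag{12}$$

give solutions of (1), and they conserve
$$I=\log\sin a+\int_0^\tau C .$$
On $[-\tau_0,\tau_0]\times(0,\pi)$, the function $I$ is strictly concave. It attains its maximum $0$ at $(0,\pi/2)$, the only rest point of (12). Every level with $-\varepsilon\tau_0^2/2<I<0$ is therefore a closed orbit on which $a$ is nonconstant. These orbits are unlocked periodic solutions.

The numbers $\tau_0,\varepsilon$ can be chosen uniformly as $y^0$ varies in a small open part of $\Gamma$. The orbits then fill an open set of pairs $(y,a)$. For $n=2$, these pairs are local coordinates on the whole state space. ∎

An odd side cannot be halved, so two odd sides need a different construction. We add an artificial damping term and use the reversal $\rho$ to force it through zero.

**Proposition 3 (Periodic solutions for two odd sides).** Let $n,m\ge3$ be odd. Unlocked periodic solutions exist if

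$$\alpha>\arcsin\sqrt{\frac3{2n}}+\arcsin\sqrt{\frac3{2m}}.\tag{13}$$

*Proof: Step 1: a path of rest states.* On each side, place three phases at the vertices of an equilateral triangle and the others in antipodal pairs on one diameter. Rotating only the mediators' triangle by $s\in[0,\pi]$ gives rest states $x_s$ with $X=Y=0$. Up to a relabeling of the mediators, $x_\pi=\rho x_0$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $R$ be the rotation by $-\alpha$. By (3),
$$\dot X=PRY,\qquad \dot Y=QRX,$$
where $P$ is the sum of the orthogonal projections onto the vectors $\mathrm ie^{\mathrm i\theta_j}$, and $Q$ is defined likewise from $\phi$. At $x_s$ these matrices do not depend on $s$. Their eigenvalues are $\frac32,\,n-\frac32$ and $\frac32,\,m-\frac32$.

A positive definite $2\times2$ matrix with eigenvalues $\lambda_+\ge\lambda_-$ turns vectors through angles that fill $[-\gamma,\gamma]$, where $\sin\gamma=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$. Thus $\sin\gamma_P=1-3/n$ and $\sin\gamma_Q=1-3/m$, and (13) says that $2\alpha+\gamma_P+\gamma_Q>\pi$.

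We can therefore orient the $\theta$-side so that $T=PRQR$ turns some vector through a total angle less than $-\pi$. Another vector is turned through at least $-2\alpha>-\pi$: choose it so that the factor with the larger $\gamma$ contributes $+\gamma$. The total angle is continuous on the circle of lines through the origin, so it equals $-\pi$ on at least two lines. Since $T$ is not scalar, it has distinct negative eigenvalues $-\nu_1^2,-\nu_2^2$, with $\nu_1>\nu_2>0$. Hence

$$J=\begin{bmatrix}0&PR\\QR&0\end{bmatrix}$$

has eigenvalues $\pm\mathrm i\nu_1$ and $\pm\mathrm i\nu_2$.

*Step 2: reduction to four dimensions.* Phases obeying equations of the form (3) move by a common Möbius transformation of the circle [12], [13]. The images of $x_s$ under pairs $(M_\theta,M_\phi)$ of such maps therefore form an invariant manifold. It has dimension six, because each side has three distinct phases.

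On this manifold define $\hat H_\theta=-\sum_j\log M_\theta'(\theta_j^s)$, where $\theta^s_j$ are the phases in $x_s$, and define $\hat H_\phi$ likewise. The variational equation of (3) shows that their time derivatives are $F_\theta$ and $F_\phi$. By (4),

$$I_\theta=\sin2\alpha\sum_j\theta_j-\hat H_\theta\cos2\alpha+\hat H_\phi$$

is a local first integral. So is $I_\phi$, obtained by exchanging the sides.

A tangent vector at $x_s$ has $\delta\theta_j=r_\theta+\operatorname{Im}(\zeta_\theta e^{-\mathrm i\theta_j})$ with $r_\theta\in\mathbb R$ and $\zeta_\theta\in\mathbb C$, and similarly for $\phi$. Since $X=Y=0$, we have $\delta\hat H_\theta=\delta\hat H_\phi=0$ and

$$\delta(X,Y,I_\theta,I_\phi)=(P\zeta_\theta,\ Q\zeta_\phi,\ nr_\theta\sin2\alpha,\ mr_\phi\sin2\alpha).$$

This map is invertible. So $z=(X,Y)$ is a local coordinate on the joint level set of $I_\theta,I_\phi$ through $x_s$. There (1) becomes $\dot z=f_s(z)$, smooth in $(s,z)$, with $f_s(0)=0$ and $Df_s(0)=J$.

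After relabeling, $\rho$ carries the level set through $x_0$ to that through $x_\pi$, because it preserves $\hat H_\theta,\hat H_\phi$ and shifts the phase sums by constants. With $\sigma(X,Y)=(X,-Y)$, this gives

$$f_\pi(\sigma z)=-\sigma f_0(z).\tag{14}$$

*Step 3: a change of sign.* Consider $\dot z=f_s(z)+\lambda z$. At $\lambda=0$, the simple eigenvalues $\pm\mathrm i\nu_1$ cross the imaginary axis with nonzero speed, and no other integer multiple of $\mathrm i\nu_1$ is an eigenvalue. Under these conditions, the Hopf theorem [15] states that the small nonconstant periodic orbits with $\lambda$ near $0$ and period near $2\pi/\nu_1$ form a single smooth branch, parametrized by amplitude.

The branch comes from the implicit function theorem, so it depends continuously on $s$, with uniform bounds. Its root mean square norm $r$ is the amplitude times a smooth positive factor, and can serve as the parameter. Thus each small $r>0$ determines one orbit and one value $\lambda(s,r)$, continuous in $s$.

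By (14), if $z(t)$ is a solution for $(s,\lambda)=(0,\lambda_0)$, then $\sigma z(-t)$ is a solution for $(\pi,-\lambda_0)$. Uniqueness gives $\lambda(\pi,r)=-\lambda(0,r)$, so $\lambda(s,r)=0$ for some $s$. The corresponding orbit is a nonconstant periodic solution of (1) near $x_s$. Its frequencies have mean zero and do not all vanish, so it is unlocked. ∎

### B. Proofs of Theorems 1–3

*Proof of Theorem 1:* Part (i) follows from Lemma 3(ii) and Proposition 2.

For (iii), Lemma 3(i) and Proposition 1 give global locking for $\alpha<\alpha_\ell$. For $\alpha>\alpha_\ell$, the Jacobian at $\mathcal M^*$ has the positive eigenvalue $-\cos(c-\alpha)$ [1], so $\mathcal M^*$ attracts only a null set.

For (ii), exchange the sides if necessary so that $m=q$. The lower bound follows from Lemma 3(iii) and Proposition 1. The upper bound is trivial if $q=1$. For $q\ge3$, use Lemma 3(iv) and Proposition 2 if $n$ is even, and Proposition 3 if $n$ is odd. In both cases
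$$\alpha_g\le2\arcsin\sqrt{\frac3{2q}}\le\frac{\pi\sqrt3}{2\sqrt q}<\frac3{\sqrt q},$$
since $\arcsin x\le\pi x/\sqrt8$ on $[0,1/\sqrt2]$. ∎

*Proof of Theorem 2:* By Lemma 3(iii) and (iv), the continuous function $\mu$ has a unique zero, which satisfies the stated bounds. It is positive below this zero and negative above it. Propositions 1 and 2 identify the zero with $\alpha_g$ and provide the periodic solutions. ∎

*Proof of Theorem 3:* Exchange the sides if necessary so that $n=2$. For $\alpha>\alpha_g$ we have $\mu(\alpha)<0$, by Lemma 3(ii) or the preceding proof. Proposition 2 gives an open set of unlocked periodic states. Remove the closed null set on which two phases of the same side coincide. By (5) and periodicity, the phases within each side then stay pairwise apart. ∎

## IV. EXAMPLES

The following values come from Theorems 1 and 2. No simulation is involved.

| $n$ | $m$ | local threshold $\alpha_\ell$ | global threshold $\alpha_g$ |
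|---|---|---|---|
| 100 | 1 | $45.3^\circ$ | $45.3^\circ$ |
| 100 | 2 | $45.6^\circ$ | $0$ |
| 100 | 51 | $60.3^\circ$ | $5.68^\circ$ to $8.14^\circ$ |
| 100 | 99 | $85.9^\circ$ | $4.07^\circ$ to $5.80^\circ$ |
| 101 | 2 | $45.6^\circ$ | $5.71^\circ$ to $5.74^\circ$ |
| 101 | 100 | $86.0^\circ$ | $5.71^\circ$ to $5.74^\circ$ |

The role of parity can be seen in one configuration. If both sizes are even, each side can divide into two equal antipodal groups, with the four groups at the corners of a square. This is the rest point of (12) with $G=-m\sin^2\alpha$. It is a center of frequency $\sqrt{nm}\sin\alpha$, so any positive phase shift makes the groups oscillate around it. On an odd side one oscillator is left over. It contributes the constant $1$ in (16) below, which competes with the term $m\sin^2\alpha$ in (15). This is the origin of the scale $m^{-1/2}$.

## V. CONCLUSION

For identical, equally coupled oscillators on a complete bipartite graph, local and global robustness to phase shifts follow different laws. The local threshold depends on the ratio of the two sizes. The order of the global threshold is set by the smallest odd size, and the threshold vanishes if there is none.

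Two questions remain open. When both sizes are odd and at least three, we know $\alpha_g$ only within a constant factor. When both sizes are at least three, the periodic solutions we construct may form a null set, so we have not determined whether property (b) alone persists beyond $\alpha_g$.

## APPENDIX

**Lemma 3.** The function $\mu$ in (2) has the following properties.

(i) If $m=1$, then $\mu=1/n+\cos2\alpha$, which is positive exactly when $\alpha<\alpha_\ell$.

(ii) If $m$ is even, then $\mu\le-m\sin^2\alpha<0$.

(iii) If $m$ is odd, then $\mu>0$ whenever $\sin^2\alpha<1/(2m)$ or $\sin^2\alpha<1/\max(n,m)$.

(iv) If $m\ge3$ is odd, then $\mu\le\frac m{m-1}-m\sin^2\alpha$, and $\mu$ is strictly decreasing on $(0,\pi/4]$.

*Proof:* (i) The constraint forces $w_1=\pm\pi/2$. Also, $\cos2\alpha_\ell=-1/n$.

For the other parts, put $y_p=w_p+\alpha$ and $\Sigma=\sum_p\sin^2y_p$. Then

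$$G=S^2/n+\Sigma-m\sin^2\alpha.\tag{15}$$

(ii) Take half of the $y_p$ equal to $0$ and half equal to $\pi$. Then $C=S=\Sigma=0$.

(iii) For odd $m$ and any angles $y_p$,

$$\sum_p\sin^2y_p+\Big(\sum_p\cos y_p\Big)^2\ge1.\tag{16}$$

Indeed, the left-hand side equals $m+\sum_{p\ne p'}\cos y_p\cos y_{p'}$, which is affine in each cosine. Its minimum is therefore attained when all cosines are $\pm1$, and there it is the square of an odd integer.

If $C(w)=0$, then $\sum_p\cos y_p=-S\sin\alpha$ and $\sum_p\sin y_p=S\cos\alpha$. Hence (16) and the Cauchy-Schwarz inequality give

$$\Sigma\ge1-S^2\sin^2\alpha,\qquad m\Sigma\ge S^2\cos^2\alpha .$$

The first inequality yields $G\ge S^2(1/n-\sin^2\alpha)+1-m\sin^2\alpha$, which is positive if $\sin^2\alpha<1/\max(n,m)$. Together, the two yield $\Sigma\ge1/(1+m\tan^2\alpha)$. If $\sin^2\alpha<1/(2m)$, then $m\tan^2\alpha<1$, so $\Sigma>1/2>m\sin^2\alpha$ and $G>0$.

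(iv) Let $\sin\beta=1/(m-1)$. Take $y_1=\pi/2$, and divide the other $y_p$ equally between $-\beta$ and $\pi+\beta$. Then $C=S=0$ and $\Sigma=m/(m-1)$, which gives the bound.

Finally, the symmetry $w\mapsto-w$ of the constraint shows that

$$\mu=\min_{C(w)=0}\Big(\frac{S^2}n+\cos2\alpha\sum_p\sin^2w_p-\sin2\alpha\,\Big|\sum_p\sin w_p\cos w_p\Big|\Big).$$

By (16), $\sum_p\sin^2w_p\ge1$ on the constraint set. Each function under the minimum is therefore strictly decreasing on $(0,\pi/4]$. The minimum is attained, so $\mu$ is strictly decreasing there as well. ∎

## REFERENCES

[1] Y. Qin, M. Cao, B. D. O. Anderson, D. S. Bassett, and F. Pasqualetti, "Mediated remote synchronization of Kuramoto-Sakaguchi oscillators: The number of mediators matters," *IEEE Control Syst. Lett.*, vol. 5, p. 767, 2021.

[2] V. Nicosia, M. Valencia, M. Chavez, A. Díaz-Guilera, and V. Latora, "Remote synchronization reveals network symmetries and functional modules," *Phys. Rev. Lett.*, vol. 110, 174102, 2013.

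[3] V. Vuksanović and P. Hövel, "Functional connectivity of distant cortical regions: Role of remote synchronization and symmetry in interactions," *NeuroImage*, vol. 97, pp. 1–8, 2014.

[4] Y. Qin, Y. Kawano, and M. Cao, "Stability of remote synchronization in star networks of Kuramoto oscillators," arXiv:2102.10216.

[5] Y. Qin, Y. Kawano, B. D. O. Anderson, and M. Cao, "Partial exponential stability analysis of slow-fast systems via periodic averaging," arXiv:1910.07465.

[6] R. Delabays and F. Bullo, "Semicontraction and synchronization of Kuramoto-Sakaguchi oscillator networks," arXiv:2303.10127.

[7] V. Vlasov, A. Pikovsky, and E. E. N. Macau, "Star-type oscillatory networks with generic Kuramoto-type coupling: A model for 'Japanese drums synchrony'," *Chaos*, vol. 25, 123120, 2015.

[8] P. Pomés, B. Pietras, and E. Montbrió, "Synchronization modes in bipartite oscillator networks," arXiv:2606.20345.

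[9] D. Sclosa, "Kuramoto networks with infinitely many stable equilibria," arXiv:2207.08182.

[10] O. Burylko, E. A. Martens, and C. Bick, "Symmetry breaking yields chimeras in two small populations of Kuramoto-type oscillators," arXiv:2202.10807.

[11] P. Ashwin, C. Bick, and O. Burylko, "Identical phase oscillator networks: Bifurcations, symmetry and reversibility for generalized coupling," arXiv:1603.07937.

[12] S. Watanabe and S. H. Strogatz, "Constants of motion for superconducting Josephson arrays," *Physica D*, vol. 74, pp. 197–253, 1994.

[13] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," *Chaos*, vol. 19, 043104, 2009.

[14] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987, Theorem III.7.

[15] M. G. Crandall and P. H. Rabinowitz, "The Hopf bifurcation theorem in infinite dimensions," *Arch. Rational Mech. Anal.*, vol. 67, pp. 53–72, 1977.
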